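\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tW}{\widetilde{\mathcal{W}}}
\newcommand{\tD}{\widetilde{\mathcal{D}}}

\title{A Short Proof of the Linear Identifiability of Internal Variables in History-Dependent Constitutive Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constitutive laws for inelastic materials store the memory of past deformation in internal variables. These variables are not measured, so two models fitted to the same stress--strain data may use different ones. For models generated by an energy and a strictly convex dissipation potential, Raj, Cao, Stuart and Bhattacharya showed, under a controllability assumption, that a smooth change of internal variables which preserves the response is linear. We give a shorter proof. The analysis of level sets and the rigidity lemma for maps with orthogonal Jacobian are both replaced by solving one linear system and using strict convexity once. The proof is self-contained and needs only differential calculus. An example shows that the conditions left implicit in the controllability assumption cannot be omitted.
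\end{abstract}

\section{Introduction}
\label{sec:intro}
The stress in a viscoelastic or viscoplastic material depends on the whole history of its deformation. Internal variables condense that history into a finite-dimensional state \cite{CG}. In a generalized standard material \cite{HN}, the stress and the evolution of this state are derived from two scalar functions, an energy and a dissipation potential. Both can be represented by neural networks and fitted to data \cite{FSDK,RCSB}. The internal variables are then an output of training, and one would like to know how far the data determine them.

Without potentials, there is a great deal of freedom: the recurrent architecture of Liu et al.\ \cite{LOTSB} is invariant under invertible changes of the internal variables. Non-uniqueness has also been reported for models with potentials \cite{FSDK}. Raj, Cao, Stuart and Bhattacharya \cite[Section~4.3]{RCSB} identified the freedom that remains in the latter case. Their main theorem says that, for a controllable model, the only smooth changes of variables that preserve both the potential structure and the stress are the linear ones. This paper concerns the proof of that theorem, and makes two contributions.

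\begin{enumerate}[label=(C\arabic*)]
\item The theorem is proved by a pointwise argument of a few lines.

The proof in \cite[Appendix~A]{RCSB}, the only earlier one known to us, has two parts. The first shows that the Jacobian of the change of variables carries one dissipation potential to the other. We keep this reduction, which is due to those authors, and prove it in full. The second and longer part passes through level sets and orthogonal matrices to Liouville's theorem that a map with orthogonal Jacobian is affine. A similar reduction to Euclidean geometry is used for Minkowski norms by Matveev and Troyanov \cite{MT}. We remove this part altogether.

Differentiating a constraint on a Jacobian and using the symmetry of second derivatives is a classical idea \cite[Chapter~I]{K}. The step that we have not seen elsewhere is the choice of a second rate in \eqref{eq:companion}, after which strict convexity ends the proof at once.

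\item The controllability hypothesis is made precise.

That hypothesis involves an open set $P$ of states and an open set $Q$ of rates. The argument of \cite{RCSB} relies on $P$ being connected and on both sets containing the origin, although the hypothesis does not list these conditions. We list them, and show that the conclusion fails if any one of them is deleted.
\end{enumerate}

Section~\ref{sec:framework} describes the class of models, and Section~\ref{sec:method} explains the idea behind (C1). Section~\ref{sec:results} contains the theorem, the example for (C2), and a comparison with other arguments. Section~\ref{sec:conclusion} concludes. The complete proof is in Appendix~\ref{app:proofs}.

\section{Mathematical Framework}
\label{sec:framework}
Fix positive integers $m,n$ and a time horizon $T>0$. The vectorized strain is $F(t)\in\R^m$ and the internal variable is $\xi(t)\in\R^n$. The letters $f$, $p$ and $q$ stand for values of $F$, $\xi$ and $\dot\xi$. We write $\partial_f$ and $\partial_p$ for the gradients of an energy in its first and second arguments. Every model $(\cW,\cD)$ below satisfies the standing assumption of \cite{RCSB}, where $\cD$ is denoted by $\widehat{\cD}$.

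\begin{assumption}
\label{as:potentials}
The energy $\cW:\R^m\times\R^n\to[0,\infty)$ and the dissipation potential $\cD:\R^n\to[0,\infty)$ are of class $\cC^1$. Moreover, $\cD$ is strictly convex and $\cD(0)=0$. In particular, $\nabla\cD(0)=0$.
\end{assumption}

\begin{definition}
A \emph{process} of the model $(\cW,\cD)$ is a pair $(F,\xi)$, with $F:[0,T]\to\R^m$ bounded and measurable and $\xi\in\cC^1([0,T];\R^n)$, such that
\begin{equation}
\label{eq:ode}
\nabla\cD(\dot\xi(t))+\partial_p\cW(F(t),\xi(t))=0\quad\text{for almost every }t,\qquad \xi(0)=0.
\end{equation}
Its \emph{stress} is $S(t)=\partial_f\cW(F(t),\xi(t))$.
\end{definition}

We use strict convexity only through the following inequality. If $\Phi:\R^n\to\R$ is differentiable and strictly convex, then
\begin{equation}
\label{eq:monotone}
\bigl(\nabla\Phi(x)-\nabla\Phi(y)\bigr)\cdot(x-y)>0\qquad\text{whenever }x\neq y.
\end{equation}
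It is the sum of $\Phi(x)>\Phi(y)+\nabla\Phi(y)\cdot(x-y)$ and the same inequality with $x$ and $y$ exchanged.

\section{Methodology}
\label{sec:method}
Suppose that $\eta=\cT(\xi)$ turns a model $(\cW,\cD)$ into a model $(\tW,\tD)$ with the same stress. Comparing the two evolution equations gives $\tD(\cT'(p)q)=\cD(q)$ for small $q$. Fix $p$, and let $A=\cT'(p)$ be the Jacobian and $H=\cT''(p)$ the second derivative, a symmetric bilinear map with values in $\R^n$. Since $\cD(q)$ does not depend on $p$, the vector $H(q,r)$ is perpendicular to $\nabla\tD(Aq)$. By symmetry it is also perpendicular to $\nabla\tD(Ar)$.

Given $q$, we choose the second rate $r$ so that $H(q,r)$ is the chord from $Ar$ to $Aq$:
\begin{equation}
\label{eq:companion}
Ar+H(q,r)=Aq.
\end{equation}
This is a linear system for $r$, and it is solvable when $q$ is small. The derivative of $\tD$ along the chord now vanishes at both ends. By strict convexity the chord is a single point, so $r=q$ and $H(q,q)=0$. Thus $\cT$ has zero second derivative.

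\section{Results and Discussion}
\label{sec:results}

\subsection{Identifiability of Internal Variables}
For any $A\in\mathrm{GL}(n,\R)$, the chain rule shows that the potentials $\tW(f,p)=\cW(f,A^{-1}p)$ and $\tD(q)=\cD(A^{-1}q)$ reproduce the stress of $(\cW,\cD)$ with the internal variable $A\xi$. The main theorem of \cite{RCSB} is the converse. It requires that states and rates can be prescribed independently.

\begin{assumption}
\label{as:control}
There are open sets $P,Q\subset\R^n$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For each $(p,q)\in P\times Q$, some process $(F,\xi)$ of $(\cW,\cD)$ has $\xi(t_*)=p$ and $\dot\xi(t_*)=q$ at some time $t_*\in[0,T]$.
\item The set $P$ is connected, $0\in P$, and $0\in Q$.
\end{enumerate}
\end{assumption}

\begin{remark}
Part (a) is the assumption displayed in \cite{RCSB}, and part (b) is implicit there. That paper introduces $P$ as the set of states visited by trajectories that start at $0$, which is connected and contains $0$. Its proof substitutes $q=0$ in an identity on $P\times Q$, which requires $0\in Q$. Its example of a controllable model has $P=Q=\R^n$.
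\end{remark}

\begin{theorem}[Raj, Cao, Stuart and Bhattacharya \cite{RCSB}]
\label{th:main}
Let $(\cW,\cD)$ and $(\tW,\tD)$ satisfy Assumption~\ref{as:potentials}, and let $(\cW,\cD)$ satisfy Assumption~\ref{as:control}. Let $\cT:P\to\R^n$ be a $\cC^2$ diffeomorphism onto its image. Suppose that for each process $(F,\xi)$ of the first model there is a process $(F,\eta)$ of the second such that, for all $t\in[0,T]$,
\begin{subequations}
\begin{align}
\partial_f\cW(F(t),\xi(t))&=\partial_f\tW(F(t),\eta(t)),\label{eq:stress}\\
\eta(t)&=\cT(\xi(t))\quad\text{whenever }\xi(t)\in P.\label{eq:change}
\end{align}
\end{subequations}
Then there is $A\in\mathrm{GL}(n,\R)$ such that $\cT(p)=Ap$ for all $p\in P$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

The next example plays no role in the proof. It shows that Assumption~\ref{as:control}(a) alone, with arbitrary open sets, would not suffice.

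\begin{example}
Let $m=n=1$ and $T=10$. Define $\cD=\tD$ by $\cD(0)=0$ and
\[
\cD'(q)=q\quad(q\le1),\qquad \cD'(q)=2-1/q\quad(q\ge1).
\]
Take a smooth function $\beta:\R\to[\frac12,2]$ that equals $\frac12$ on $[2,3]$ and $2$ outside $(1,4)$. Take a smooth $\cW\ge0$ such that
\[
-\partial_p\cW(f,p)=\frac32-\frac{\beta(p)}{1+e^{f}}\qquad\text{for }|p|\le30;
\]
to obtain one, integrate in $p$, cut off in $p$, and add a constant. As $f$ ranges over $\R$, the rate given by \eqref{eq:ode} at such a state $p$ ranges over an open interval $I(p)$, and
\[
(1,2)\subset I(p)\subset(-\tfrac12,2).
\]
The first inclusion is an equality on $[2,3]$, and the second is an equality outside $(1,4)$. Every strain history gives a unique Lipschitz solution, and it stays in $[-20,20]$. Conversely, every $\cC^1$ curve with $\xi(0)=0$ and $\dot\xi\in I(\xi)$ is produced by a continuous strain history.

Let $g$ be smooth and nondecreasing, with $g=0$ on $(-\infty,2]$ and $g=1$ on $[3,\infty)$. Set
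\[
\cT(p)=p+g(p),\qquad \tW(f,\cT(p))=\cW(f,p)+2-2g(p).
\]
For $a=1+g'(p)$ and $q\in I(p)$ we have
\[
a\,\cD'(aq)=\cD'(q)+2g'(p),\qquad a\,\partial_p\tW(f,\cT(p))=\partial_p\cW(f,p)-2g'(p).
\]
The first identity is trivial if $g'(p)=0$, and otherwise holds because $aq\ge q>1$. Adding the two shows that $\eta=\cT(\xi)$ solves the second model whenever $\xi$ solves the first. The stresses agree by the definition of $\tW$.

Assumption~\ref{as:control}(a) holds for each row of the table below. Indeed, one can travel to a point near $p$ at rate $\frac32$ or $-\frac14$ in less than five units of time, adjust the rate over a short interval so as to pass through $p$ at rate $q$, and then return to rate $\frac32$.
\[
\begin{array}{c|c|l}
P&Q&\text{the only condition in (b) that fails}\\ \hline
(-1,5)&(1,2)&0\in Q\\
(-1,1)\cup(4,5)&(-\frac12,2)&P\text{ is connected}\\
(4,5)&(-\frac12,2)&0\in P
\end{array}
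\]
In none of the three cases is $\cT$ linear on $P$.
\end{example}

\subsection{Comparison with Other Arguments}
The work in Theorem~\ref{th:main} lies in passing from $\tD(\cT'(p)q)=\cD(q)$ to the constancy of $\cT'$. We know of two other ways to do this.

\textbf{Reduction to Orthogonal Matrices.} In \cite{RCSB}, the matrices $\cT'(p_2)\cT'(p_1)^{-1}$ are shown to preserve the bounded level sets of $\tD$, and are inferred to be orthogonal. A separate lemma then proves Liouville's theorem by a chain of six index exchanges. The inference needs a further argument: the map $(q_1,q_2)\mapsto(2q_2,q_1/2)$ preserves $q_1^2+4q_2^2$ and is not orthogonal. It can be repaired by first constructing an invariant inner product, such as the Binet--Legendre product \cite{MT} of a small sublevel set. The complete route therefore has three stages: level sets, an invariant inner product, and Euclidean rigidity. Our proof has none of them, and it gives Liouville's theorem for $\cC^2$ maps as the special case $\Phi(x)=|x|^2$ of Proposition~\ref{prop:rigid}.

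\textbf{Minimizing Paths.} One can also adapt the classical proof that isometries of strictly convex normed spaces are affine (see \cite{V}), because segments traversed at constant speed are the unique minimizers of $\int\cD(\dot\gamma)\,dt$ with given endpoints. This takes Jensen's inequality and its equality case, a comparison path pulled back by $\cT^{-1}$, and a localization that keeps both paths in $P$ and their velocities in $Q$. That route has the merit of applying to $\cC^1$ maps. The theorem, however, assumes two derivatives, and with them \eqref{eq:companion} settles the matter at a single point.

\section{Conclusion}
\label{sec:conclusion}
The linear identifiability of internal variables rests on three facts. The dissipation potential does not depend on the state, its gradient is strictly monotone, and second derivatives are symmetric. Equation \eqref{eq:companion} combines them directly, for potentials that need be neither twice differentiable nor strongly convex. As in \cite{RCSB}, the existence of the map $\cT$ is a hypothesis, and rate-independent potentials are not covered.

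\appendix
\section{Proofs}
\label{app:proofs}

\begin{proposition}
\label{prop:rigid}
Let $P\subset\R^n$ be open, let $B\subset\R^n$ be an open ball centered at $0$, and let $\Phi\in\cC^1(\R^n;\R)$ be strictly convex. Let $\cT\in\cC^2(P;\R^n)$ have invertible Jacobian. If $\Phi(\cT'(p)q)$ is independent of $p\in P$ for each $q\in B$, then $\cT''=0$ on $P$.
\end{proposition}

\begin{proof}
Fix $p\in P$, and put $A=\cT'(p)$ and $H=\cT''(p)$. Differentiating in $p$ in the direction $r$ gives
\begin{equation}
\label{eq:perp}
\nabla\Phi(Aq)\cdot H(q,r)=0\qquad\text{for all }q,r\in B.
\end{equation}
For all sufficiently small $q\in B$, the linear map $A+H(q,\cdot)$ is invertible and $r:=(A+H(q,\cdot))^{-1}Aq$ lies in $B$. For this $r$,
\[
Aq-Ar=H(q,r)=H(r,q).
\]
Apply \eqref{eq:perp} to $(q,r)$ and to $(r,q)$, and subtract:
\[
\bigl(\nabla\Phi(Aq)-\nabla\Phi(Ar)\bigr)\cdot(Aq-Ar)=0.
\]
By \eqref{eq:monotone}, $Aq=Ar$. Hence $r=q$ and $H(q,q)=0$. This holds for all small $q$, and $H$ is symmetric and bilinear, so $H=0$.
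\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $f\in\R^m$ and $p\in P$, and take a process with $\xi(t_*)=p$. It remains a process if the single value $F(t_*)$ is reset to $f$. So \eqref{eq:stress} and \eqref{eq:change} give
\begin{equation}
\label{eq:elastic}
\partial_f\cW(f,p)=\partial_f\tW(f,\cT(p)).
\end{equation}
Therefore the $\cC^1$ function $h(p):=\tW(f,\cT(p))-\cW(f,p)$ does not depend on $f$, and for every $f$
\[
\nabla h(p)=\cT'(p)^{\top}\partial_p\tW(f,\cT(p))-\partial_p\cW(f,p).
\]
Along any process we have $\dot\eta=\cT'(\xi)\dot\xi$ while $\xi\in P$. The evolution equations of the two models then give
\begin{equation}
\label{eq:forces}
\nabla h(p)=\nabla\cD(q)-\cT'(p)^{\top}\nabla\tD(\cT'(p)q)
\end{equation}
at $(p,q)=(\xi(t),\dot\xi(t))$, for almost every such time and hence, by continuity, for every such time. By Assumption~\ref{as:control}(a), identity \eqref{eq:forces} holds on all of $P\times Q$.

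The left side of \eqref{eq:forces} does not depend on $q$, and the right side vanishes at $q=0$. So both sides vanish identically. The right side is the gradient in $q$ of $\cD(q)-\tD(\cT'(p)q)$, a function that is zero at $q=0$. On a ball $B\subset Q$ centered at $0$, it follows that
\[
\tD(\cT'(p)q)=\cD(q)\qquad\text{for all }p\in P,\ q\in B.
\]
Proposition~\ref{prop:rigid} with $\Phi=\tD$ gives $\cT''=0$. Since $P$ is connected, $\cT(p)=Ap+\cT(0)$ for a constant invertible matrix $A$. Finally, $\cT(0)=\cT(\xi(0))=\eta(0)=0$.
\end{proof}

\begin{remark}
To obtain \eqref{eq:elastic} we used that the stresses agree at every time, as assumed in \cite{RCSB}. One may prefer to let each strain history determine absolutely continuous solutions causally, and to ask that the stresses agree only almost everywhere. In that setting, take $s<T$ with $\xi(s)\in P$ and hold the strain at $f$ on $(s,T]$. Both stresses are continuous on that interval, so their limits as $t\downarrow s$ agree. This is \eqref{eq:elastic} at $(f,\xi(s))$, and letting $s\to t_*$ gives it at $(f,p)$. The rest of the proof is unchanged.
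\end{remark}

\end{document}
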